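# The Long Way Round to the Mean: How Many Nullspace Projections Equal One Mean Projection?

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative nullspace projection (INLP) removes an attribute from embeddings by repeatedly projecting along the normal of a Support Vector Machine (SVM). Mean Projection (MP) projects once, along the difference of the class means. We determine how many INLP iterations it can take to do what MP does in one step. Consider two classes of $m$ points with diameter $D$ and means at distance $\Delta$, and an SVM with penalty $C$. In every dimension, INLP stops after at most $1+3^{3/4}\sqrt{CmD\Delta}$ iterations, and it has then removed the MP vector exactly. This bound is optimal up to an additive logarithmic term, so the constant $3^{3/4}$ is sharp. It remains optimal for whitened inputs on which MP makes the two classes identical, while INLP leaves an almost perfect linear classifier until its last iteration. We also characterize the possible loss curves of INLP and extend the analysis to other losses.

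## 1 Introduction

A common way to remove a protected attribute from an embedding space is to project along directions that encode it. Every projection also deletes whatever else is stored in that direction. The number of projections is therefore a basic measure of what a removal method costs.

INLP (Ravfogel et al., 2020) trains a linear classifier for the attribute, projects along its normal, and repeats. Haghighatkhah et al. (2022) proposed MP as an alternative. In their experiments, one MP projection matches 10–15 iterations of INLP. They explain this geometrically: an SVM reacts to the points on the outside of each class, whereas the mean depends on all points. Their analysis concerns a single projection. It does not say how quickly further iterations make up for a poor first one.

In this paper we ask **how long INLP can take to catch up with MP**. Each iteration removes a dimension, so the rank of the data is an obvious bound. We show that there is a bound which does not involve the dimension, and we determine it almost exactly. With $K=CmD\Delta$, our results are as follows.

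1. INLP stops after at most $1+3^{3/4}\sqrt K$ iterations. For classes of equal size, it then guards the attribute at least as well as MP.
2. Some inputs need $3^{3/4}\sqrt K-O(\log K)$ iterations. On these inputs MP reduces every classifier to chance, while a linear classifier keeps an accuracy arbitrarily close to 100% until the last INLP iteration.
3. For balanced classes in $\mathbb R^d$, the worst case is $\Theta(\min\{m,d,1+\sqrt K\})$ throughout the range of the parameters.

## 2 Related Work

Earlier analyses of INLP mostly concern its first step. Haghighatkhah et al. (2021) show that projecting along the maximum-margin normal destroys strict linear separability. Ravfogel et al. (2022) show that one INLP step is optimal for partial least squares but not for linear regression. Belrose et al. (2023) identify the goal that INLP works towards: the class means coincide if and only if no linear predictor beats a constant under any convex loss.

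Closest to our question, Jin et al. (2026) show that the number of INLP iterations can change under an invertible change of coordinates. Hence it should not be read as the dimension of a concept. We are not aware of an earlier worst-case bound on this number for SVMs, other than the rank of the data.

Two boundary cases are known from the SVM literature. Rifkin et al. (1999) characterize when an SVM returns the zero vector, which is when INLP stops. Carmichael and Marron (2017), following Hastie et al. (2004), show that the SVM normal is the mean difference when the classes are balanced and $C<2/(mD^2)$. In our terms, one iteration then suffices. Our bound covers every $C$.

Our proofs borrow from convex optimization. As Section 3.1 explains, INLP is dual to the greedy first-order method studied by Drori and Taylor (2020). Our use of orthogonal directions is a dual form of the classical argument for such methods (Nemirovski and Yudin, 1983). That growth conditions speed them up goes back to Nemirovski and Nesterov (1985). Hard instances that reveal one coordinate per step are also standard (see Drori, 2017), and Greenbaum et al. (1996) prescribe entire convergence curves for GMRES. What we add is a finite stopping time in terms of the data, its sharp constant, and hard instances that are labelled point sets.

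## 3 Counting Iterations

The input consists of points $p_1,\dots,p_n\in\mathbb R^d$, not necessarily distinct, with labels $y_i\in\{-1,+1\}$. The labels define nonempty classes $P^-$ and $P^+$ with means $\mu^-$ and $\mu^+$. Let $m$ be the size of the smaller class. The input is *balanced* if both classes have size $m$. We write

$$\Delta=\|\mu^+-\mu^-\|,\qquad D=\max_{p\in P^+,\,q\in P^-}\|p-q\|,\qquad K=CmD\Delta,$$

and call $D$ the diameter. The hinge loss of a vector $w$, and its *gain* over the best constant classifier, are

$$L(w)=\min_{b\in\mathbb R}\sum_{i=1}^n\max\{0,\,1-y_i(w\cdot p_i+b)\},\qquad a(w)=L(0)-L(w).$$

The soft-margin SVM with penalty $C>0$ minimizes $\frac12\|w\|^2+CL(w)$. Training it on projected points is the same as restricting $w$ to the subspace projected onto. So INLP computes

$$w_t=\operatorname*{arg\,max}_{w\in V_t}\Big(a(w)-\frac{\|w\|^2}{2C}\Big),\qquad V_t=\{w_0,\dots,w_{t-1}\}^\perp,\tag{1}$$

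starting from $V_0=\mathbb R^d$. The maximizer is unique because $a$ is concave. Let $\Pi_t$ be the orthogonal projection onto $V_t$, and let $a_t=a(w_t)$. The **number of iterations** $T$ is the first index with $w_T=0$. From then on INLP has no direction to project along.

The rest of this section describes the results. Appendices A and B state them formally and prove them.

### 3.1 INLP Searches for the MP Vector

On a balanced input, $w_t=0$ holds exactly when $\Pi_t\mu^+=\Pi_t\mu^-$ (Lemma 1). Thus INLP stops as soon as the removed directions span the MP vector $\mu^+-\mu^-$. Its output is then a further projection of the output of MP. The best linear classifier therefore makes at least as many misclassifications after INLP as after MP.

**Analysis.** Let $F(w)=L(w)+\|w\|^2/(2C)$, and let $F^*$ be its convex conjugate. By (1), $F$ has a subgradient $x_t$ at $w_t$ that lies in $V_t^\perp$. Hence $\nabla F^*(x_t)=w_t\in V_t$, so $x_t$ minimizes $F^*$ over the span of the earlier gradients $w_0,\dots,w_{t-1}$. This is the greedy first-order method, a generalization of conjugate gradients. On a balanced input the minimizer of $F^*$ is $\nabla F(0)=-m(\mu^+-\mu^-)$. INLP is thus an iterative solver for a problem whose solution MP writes down directly.

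### 3.2 A Bound for Every Input

Theorem 1 states that every input, balanced or not, satisfies

$$T\le 1+3^{3/4}\sqrt{CmD\Delta}.\tag{2}$$

For example, take unit-length embeddings, $C=1$, and 10,000 points per class. Then INLP removes at most 456 directions, however large the dimension is. The bound also holds if the penalty is retuned in every iteration, provided it stays at most $C$. It holds as well if other projections are interleaved, such as random ones or those for other classes in a one-versus-rest scheme.

**Analysis.** Each iteration removes a part of $\mu^+-\mu^-$, and these parts are mutually orthogonal. An iteration that barely lowers the gain must remove a large part. Adding up the parts gives

$$\sum_{t=0}^{T-1}\frac{a_t^2}{a_t-a_{t+1}}\le Cm^2\Delta^2.\tag{3}$$

This forces the gain to decay, but not to reach zero. The second ingredient is specific to the hinge loss, which on a balanced input is affine on the ball $\|w\|\le 2/D$. If $w_t$ lies inside this ball, then it is a multiple of the current MP vector and INLP finishes at once. Otherwise the remaining distance between the means is bounded in terms of the remaining gain. Weighing these facts optimally against each other yields (2).

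### 3.3 Inputs That Attain the Bound

A staircase already shows the order of magnitude. Let $e_0,e_1,\dots$ be the standard basis. Let $P^+$ consist of the points $(e_0+\dots+e_j)/\sqrt{2C}$ for $0\le j<m$, and let $P^-=-P^+$. INLP removes $e_0,e_1,\dots$ in turn (Lemma 3), so $T=m\approx0.93\sqrt K$.

Theorem 2 goes further: *every* strictly decreasing sequence of gains that ends at zero occurs on some input, with equality in (3). Inequality (3) therefore gives the exact smallest value of $Cm^2\Delta^2$ that a loss curve requires. Choosing the curve carefully gives $T\ge3^{3/4}\sqrt K-O(\log K)$ (Theorem 3). Corollary 1 gives the worst case when $m$ and $d$ are also prescribed.

**Analysis.** In the extremal inputs almost all points of a class sit at its mean. The few others act as decoys. In iteration $t$, one group of decoys lies on the margin, where the SVM can give it reduced weight. The reweighted classes then have equal means in all later coordinates, so the SVM removes only coordinate $t$.

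The two classes are translates of each other. One MP projection makes them identical, which defeats nonlinear classifiers too. The covariance matrix is a multiple of the identity, so MP removes a fraction $1/T$ of the variance. INLP removes all of the variance, and only its last iteration has a noticeable effect on the best linear classifier.

## 4 Refinements

Bound (2) uses only two distances, and it concerns only the hinge loss. Appendix C proves two refinements. If $K\le2$ then $T\le1$, so here we assume $K>2$ and write $\Lambda=2\ln(K/2)$.

**Variance and other losses.** Let $W=\sum_i\|p_i-\bar p\|^2$, where $\bar p$ is the mean of all points. Theorem 4 shows that

$$a_t\le a_0\Big(1+\frac{t}{\gamma CW}\Big)^{-t},$$

with $\gamma=1$ for the hinge and squared hinge losses and $\gamma=1/8$ for logistic regression. For $t\ll CW$ the bound is about $a_0\exp(-t^2/(\gamma CW))$, so a square-root law holds for all three classifiers. For the hinge loss we obtain $T\le2+\Lambda+\sqrt{\Lambda CW}$. This can be much smaller than (2) when a few outliers determine $D$.

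**Round classes.** Haghighatkhah et al. (2022) illustrate that an SVM projection works well when the points fill their convex hulls evenly. Theorem 5 gives a quantitative statement in this spirit. Suppose that the input is balanced and that, for each $k$, the $k$ outermost points of the classes extend equally far in all directions, up to a factor $\alpha$. Then each iteration multiplies the distance between the means by at most $\sqrt{1-\alpha^{-2}}$, and $T\le2+\alpha^2\Lambda$.

**Summary.** The number of iterations is at most logarithmic in $K$ for round classes, and of order $\sqrt K$ in the worst case. An isotropic covariance matrix does not suffice for the logarithmic bound.

## 5 Conclusion

We asked how many INLP iterations one MP projection can be worth. The answer is $3^{3/4}\sqrt{CmD\Delta}$, up to an additive logarithmic term. The worst case grows with the penalty and the sample size, even when the attribute is nothing more than a shift in one direction. On balanced data INLP ends by removing the MP vector, along with $T-1$ further dimensions that it used to find that vector. This gives a worst-case justification for the advice of Haghighatkhah et al. (2022) to prefer one targeted projection.

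## 6 Limitations

**Worst case only.** We report no experiments. For thousands of points in 300 dimensions and $C=1$, bound (2) can exceed the dimension. It does not predict the 10–15 iterations observed on GloVe, and we have not measured how round those classes are.

**Exact training.** We assume that each classifier is trained to optimality on the same points, with an unpenalized intercept. For the squared hinge and logistic losses we bound the gain but not the stopping time.

**Unbalanced classes.** Bound (2) holds for unbalanced classes, but INLP may then stop while the means still differ.

## 7 Ethics

The termination of INLP does not certify fairness. Classes with equal means can often still be told apart, even by a linear threshold. Systems that affect people need to be evaluated on their own task, including on groups that a binary label does not represent.

## A Upper Bound

If $D=0$ then $T=0$, so we assume $D>0$. Linear programming duality gives

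$$L(w)=\max\Big\{\sum_i\lambda_i(1-y_i\,w\cdot p_i)\;:\;\lambda\in[0,1]^n,\ \sum_i\lambda_iy_i=0\Big\}.$$

A vertex of this polytope has at most one fractional coordinate, and the equation rules out exactly one. So each vertex selects equally many points from both classes. For a matching $M$ between $P^+$ and $P^-$, possibly empty, put $g_M=\sum_{(p,q)\in M}(p-q)$. Then $L(0)=2m$ and

$$a(w)=\min_M\big(2(m-|M|)+w\cdot g_M\big).\tag{4}$$

Let $G$ be the convex hull of the vectors $g_M$ with $|M|=m$. Averaging over these matchings shows that $m(\mu^+-\mu^-)\in G$. For a balanced input this is the only point of $G$. Let $g_t$ be the point of smallest norm in $\Pi_tG$, and let $S_t=\|g_t\|$. In particular, $S_0\le m\Delta$.

**Lemma 1.**

- (a) For $t\le T$, we have $w_t=0$ if and only if $S_t=0$.
- (b) For $t<T$, we have $a_t-a_{t+1}\ge\|w_t\|^2/C$. In particular $a_0>\dots>a_T=0$.
- (c) For $t<T$, we have $S_t^2-S_{t+1}^2\ge a_t^2/\|w_t\|^2$.
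- (d) For $t\le T-2$, we have $CS_t>2/D$, $\ \|w_t\|\ge2/D$, and $S_t\le Da_t/2$.

*Proof.* By (4), $a(w)\le\min_{g\in G}w\cdot g$. Equality holds if $\|w\|\le2/D$, because adding a pair to a matching then cannot increase the expression in (4). Every $g\in\Pi_tG$ satisfies $g\cdot g_t\ge S_t^2$. Hence

$$a(w)\le w\cdot g_t\ \ \text{for } w\in V_t,\qquad a(sg_t)=sS_t^2\ \ \text{for } s\ge0,\ sS_t\le2/D.\tag{5}$$

(a) If $S_t=0$, then $a\le0$ on $V_t$ and $w_t=0$. If $S_t>0$, then a small positive multiple of $g_t$ has positive objective value in (1).

(b) The optimality of $w_t$ and the concavity of $a$ give

$$a(w)\le a_t+w_t\cdot(w-w_t)/C\qquad\text{for all } w\in V_t.\tag{6}$$

Take $w=w_{t+1}$, which is orthogonal to $w_t$.

(c) We have $S_{t+1}^2\le\|\Pi_{t+1}g_t\|^2\le S_t^2-(g_t\cdot w_t)^2/\|w_t\|^2$. Moreover $g_t\cdot w_t\ge a_t>0$ by (5) and (b).

(d) Suppose $CS_t\le2/D$. The vector $Cg_t$ maximizes $w\cdot g_t-\|w\|^2/(2C)$. By (5), this function bounds the objective (1) from above and equals it at $Cg_t$. So $w_t=Cg_t$ and $S_{t+1}=0$, which contradicts $t\le T-2$. Thus $CS_t>2/D$.

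Now let $v$ be the positive multiple of $g_t$ with norm $2/D$, so that $a(v)=2S_t/D$. The function $x\mapsto S_tx-x^2/(2C)$ is strictly increasing on $[0,2/D]$. By (5), $v$ therefore has a larger objective value than every shorter vector in $V_t$. Hence $\|w_t\|\ge\|v\|$, and the optimality of $w_t$ gives $a_t\ge a(v)$. ∎

Parts (b) and (c) together give

$$C\,(S_t^2-S_{t+1}^2)\ge\frac{a_t^2}{a_t-a_{t+1}}\qquad(t<T).\tag{7}$$

Summing over $t$ proves (3). The constant in (2) comes from the following inequality for sequences.

**Lemma 2.** Let $x_0>\dots>x_k>0$ and $S_0>\dots>S_k\ge0$, with $k\ge1$ and $S_t\le x_t$ for all $t<k$. Then

$$\Big(\sum_{t<k}\frac{\sqrt{(S_t^2-S_{t+1}^2)(x_t-x_{t+1})}}{x_t}\Big)^2\le6\sqrt3\,S_0.$$

*Proof.* Put $\sigma=S_0/\sqrt3$ and $\omega(x)=\min\{x,\sigma\}^{-3/2}$. By the Cauchy–Schwarz inequality, the left side is at most $I_1I_2$, where

$$I_1=\sum_{t<k}\omega(x_t)(S_t^2-S_{t+1}^2),\qquad I_2=\sum_{t<k}\frac{x_t-x_{t+1}}{x_t^2\,\omega(x_t)}.$$

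Since $\omega$ is nonincreasing and $x_t\ge S_t$,

$$I_1\le\int_0^{S_0}2x\,\omega(x)\,dx=4\sqrt\sigma+(S_0^2-\sigma^2)\sigma^{-3/2}=6\sqrt\sigma.$$

Since $x^2\omega(x)$ is increasing,

$$I_2\le\int_0^\infty\frac{dx}{x^2\omega(x)}=2\sqrt\sigma+\sqrt\sigma=3\sqrt\sigma.$$

So $I_1I_2\le18\sigma=6\sqrt3\,S_0$. ∎

**Theorem 1.** For every input and every $C>0$, INLP stops after $T\le1+3^{3/4}\sqrt{CmD\Delta}$ iterations. If the input is balanced, then $\mu^+-\mu^-$ lies in the span of $w_0,\dots,w_{T-1}$.

*Proof.* The second claim is Lemma 1(a). For the first, assume $T\ge2$. By Lemma 1, we may apply Lemma 2 with $k=T-1$ and $x_t=Da_t/2$. By (7), each term of the sum is at least $\sqrt{2/(CD)}$. Hence

$$\frac{2(T-1)^2}{CD}\le6\sqrt3\,S_0\le6\sqrt3\,m\Delta,$$

that is, $(T-1)^2\le3^{3/2}CmD\Delta$. ∎

The proof uses only that $V_{t+1}\subseteq V_t\cap w_t^\perp$, so further projections may be interleaved. If iteration $t$ uses a penalty $C_t\le C$, then (7) and $S_t\le Da_t/2$ still hold, and so does the theorem.

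## B Lower Bound

Dividing all points by $\sqrt C$ and changing the penalty from $1$ to $C$ preserves the directions of INLP, the gains, $K$, and $Cm^2\Delta^2$. We therefore take $C=1$ in all constructions.

Fix numbers $a_0>\dots>a_T=0$, which are to become the gains. For $t<T$ put

$$\rho_t=a_t-a_{t+1},\qquad c_t=\rho_t^{-1/2},\qquad g=\sum_{t<T}a_tc_te_t.$$

Note that $\|g\|^2$ is the left side of (3).

**Lemma 3.** Let $P^+$ consist of points $z_1,\dots,z_m$ in the span of $e_0,\dots,e_{T-1}$, and let $P^-=-P^+$. Suppose that:

- (i) $2\sum_iz_i=g$;
- (ii) $z_i\cdot e_t\le c_t$ for all $i$ and $t$;
- (iii) for each $t<T$ there are weights $\theta_i\in[0,1]$, nonzero only if $z_i\cdot e_t=c_t$, such that $2\sum_i\theta_i=a_{t+1}$ and $2\sum_i\theta_i\,z_i\cdot e_s=a_sc_s$ for $t<s<T$.

Then INLP stops after exactly $T$ iterations, with $w_t=e_t/c_t$ and $a(w_t)=a_t$ for $t<T$. Moreover, $m\Delta=\|g\|$.

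*Proof.* By induction, assume that $e_0,\dots,e_{t-1}$ have been removed, and let $w\in V_t$. Bound the hinge terms of $z_i$ and $-z_i$ using $\max\{0,x\}\ge(1-\theta_i)x$. The intercept cancels, and (i) and (iii) give

$$L(w)\ge2\sum_i(1-\theta_i)(1-w\cdot z_i)=2m-a_{t+1}-\rho_tc_t\,(w\cdot e_t).$$

Let $v=\rho_tc_te_t=e_t/c_t$. At $w=v$ the right side equals $2m-a_t$. By (ii), the loss of $v$ with intercept $0$ is $2m-v\cdot g=2m-a_t$, so the inequality is tight at $v$. Since $v$ minimizes the right side plus $\frac12\|w\|^2$, we get $w_t=v$ and $a(w_t)=a_t$.

After $T$ iterations all points are at the origin, so $w_T=0$. The last claim follows from (i). ∎

Condition (iii) holds as soon as $P^+$ contains one of the following two lists.

**Staircase.** For each $j<T$, take $\lceil\rho_j/2\rceil$ copies of $\sum_{s\le j}c_se_s$. In iteration $t$, give total weight $\rho_j/2$ to group $j$ for every $j>t$. Then (iii) follows from $\sum_{j\ge s}\rho_j=a_s$.

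**Decoys.** For each $t\le T-2$, take $\lceil a_{t+1}/2\rceil$ copies of

$$\hat z_t=c_te_t+\sum_{t<s<T}\frac{a_s}{a_{t+1}}\,c_se_s.$$

In iteration $t$, give total weight $a_{t+1}/2$ to the copies of $\hat z_t$. In iteration $T-1$ all weights are zero.

Every point $x$ in either list satisfies $0\le x\cdot e_t\le c_t$ for all $t$. Given such a list $X$ and $m\ge\max\{a_0,2|X|\}$, put $\mu=g/(2m)$. We *pad* $X$ by adding the mirror image $2\mu-x$ of every $x\in X$, followed by copies of $\mu$ until there are $m$ points. The result $P^+$ is symmetric about $\mu$. This gives (i), and it shows that $P^-=-P^+=P^+-2\mu$ is a translate of $P^+$. Condition (ii) holds because $\mu\cdot e_t\le c_t/2$.

**Theorem 2.** Let $C>0$, $T\ge1$, and $a_0>\dots>a_T=0$. There is a number $N$ such that, for all sufficiently large $m$, some balanced input in $\mathbb R^T$ with $m$ points per class has the following properties.

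- (a) INLP stops after exactly $T$ iterations, its gains are $a_0,\dots,a_T$, and (3) holds with equality.
- (b) After MP, every classifier makes exactly $m$ misclassifications.
- (c) After any $t<T$ iterations of INLP, some linear classifier makes at most $N$ misclassifications.
- (d) The covariance matrix of the input is a multiple of the identity.

*Proof.* Let $X$ be the list of decoys and pad it. The whole input has mean zero, and its scatter matrix is

$$\Sigma=\sum_ip_ip_i^\top=2m\,\mu\mu^\top+4\sum_{x\in X}(x-\mu)(x-\mu)^\top.$$

Since $\mu=g/(2m)$, there is a $\kappa$ independent of $m$ with $\Sigma\preceq\kappa I$. Write $\kappa I-\Sigma=\sum_{j=1}^T\xi_j\xi_j^\top$ with $\|\xi_j\|^2\le\kappa$. Fix an integer $l\ge1$ with $\sqrt{\kappa/l}\le\min\{1,c_0,\dots,c_{T-1}\}$.

In $P^+$, replace $2lT$ copies of $\mu$ by $l$ copies of each of the points $\mu\pm\xi_j/(2\sqrt l)$, and keep $P^-=-P^+$. This preserves (i)–(iii) and the symmetry about $\mu$. It changes the scatter matrix to $\kappa I$, which proves (d).

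Part (a) is Lemma 3. The classes differ by a translation along the MP vector $2\mu$, so MP pairs them into $m$ coinciding pairs with opposite labels. This proves (b).

For (c), the coordinate $e_{T-1}$ survives the first $T-1$ iterations. Its sign classifies all copies of $\mu$ and $-\mu$ correctly. Only $N=4|X|+4lT$ other points remain. ∎

It remains to choose gains for which both the decoys and $g$ are short.

**Theorem 3.** There is an absolute constant $\beta$ such that the following holds for every $C>0$, every $\varepsilon>0$, and every sufficiently large $K_0$. Some balanced input with $CmD\Delta\le K_0$ has

$$T\ge3^{3/4}\sqrt{K_0}-\beta\ln K_0$$

and satisfies (b)–(d) of Theorem 2 with $N\le\varepsilon m$.

*Proof.* Let $J\ge2$ be an integer and $T=3J-1$. We index the gains backwards, writing

$$A_k=a_{T-k},\qquad r_k=A_k-A_{k-1},\qquad E_k=\sum_{j=1}^kA_j^2/r_j.$$

With $A_0=0$ and $H_k=1+\frac12+\dots+\frac1k$, define

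$$r_k=\frac k4+2H_k\quad(1\le k\le2J),\qquad A_{2J+j}=\frac{BJ}{J-j}\quad(1\le j<J),$$

where $B=A_{2J}$.

*Step 1: $r_k$ is nondecreasing, and $\nu_k:=A_k/r_k$ satisfies $1\le\nu_k\le2r_k-3$.* Clearly $\nu_k\ge1$. For $k\le2J$, the $r_k$ increase and $A_k=k(k+1)/8+2(k+1)H_k-2k$. Therefore

$$2r_k^2-3r_k-A_k=8H_k(H_k-1)+\tfrac98k\ge0.$$

For $k=2J+j$ we have $r_k=BJ/\big((J-j)(J-j+1)\big)$, which increases with $j$. Since $H_{2J}\ge2$,

$$r_{2J+1}\ge B/J\ge J/2+4(H_{2J}-1)\ge r_{2J}.$$

Finally, $\nu_k=J-j+1\le J\le2r_{2J}-3\le2r_k-3$.

*Step 2: all decoys have norm at most $1$.* We show by induction that $E_k\le A_k^2(1-1/r_k)$. By Step 1, $r_k-1\ge(\nu_k+1)/2$, and so

$$(r_k-1)(2\nu_k-1)\ge\nu_k^2+\tfrac12(\nu_k-1)\ge\nu_k^2.$$

Multiplying by $r_k$ gives

$$(1-1/r_k)(A_k^2-A_{k-1}^2)\ge A_k^2/r_k.$$

We also have $E_{k-1}\le A_{k-1}^2(1-1/r_k)$. This is trivial for $k=1$, and otherwise follows from the induction hypothesis and $r_{k-1}\le r_k$. Adding the two inequalities completes the induction. For $1\le k<T$ we conclude that

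$$\|\hat z_{T-k-1}\|^2=\frac1{r_{k+1}}+\frac{E_k}{A_k^2}\le1.$$

*Step 3: the length of $g$.* We have $E_{2J}\le B^2$ and $B=J^2/2+O(J\log J)$. Hence

$$\|g\|^2=E_T\le B^2+BJ\sum_{i=1}^{J-1}\frac{i+1}{i}\le\tfrac34J^4+O(J^3\log J).$$

Now take the input constructed in Theorem 2, with $m\ge\max\{J\|g\|,N/\varepsilon\}$. Each of its points has norm at most $1+2\|\mu\|\le1+1/J$. So $D\le2+2/J$, and

$$K=D\|g\|\le\sqrt3\,J^2+O(J\log J).$$

Thus $3^{3/4}\sqrt K\le3J+\beta'\ln J$ for an absolute constant $\beta'>0$. Choose the largest $J$ with $3J+\beta'\ln J\le3^{3/4}\sqrt{K_0}$. Then $K\le K_0$ and $T=3J-1\ge3^{3/4}\sqrt{K_0}-O(\log K_0)$. ∎

**Corollary 1.** Let $m,d\ge1$, $C>0$, and $0<\Delta\le D$. Consider balanced inputs in $\mathbb R^d$ with $m$ points per class, diameter at most $D$, and means at distance at most $\Delta$. The largest number of iterations among them is $\Theta(\min\{m,d,1+\sqrt{CmD\Delta}\})$, with absolute constants.

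*Proof.* Let $U$ be the span of the differences of input points. By (4), projecting $w$ onto $U$ preserves $a(w)$. By induction, every $w_t$ therefore lies in $U$. So $T\le\min\{d,2m-1\}$, and Theorem 1 completes the upper bound.

For the lower bound let $C=1$. Any input with distinct means needs at least one iteration. So we may assume that $T=\lfloor\frac18\min\{m,d,\sqrt{mD\Delta}\}\rfloor$ is positive. Take $\rho_t=16T/D^2$ for all $t$. Then $a_0=16T^2/D^2\le m\Delta/(4D)\le m/4$.

The staircase has at most $a_0/2+T\le m/4$ points, each of norm at most $D/4$, so it can be padded. The means are then at distance $\|g\|/m\le a_0D/(4m)\le\Delta/16$. All points have norm at most $D/4+\Delta/16\le D/2$. By Lemma 3, INLP needs $T$ iterations. ∎

## C Refinements

In the next theorem, the hinge loss in the definition of $L$ may be replaced by the squared hinge loss $\ell(x)=\max\{0,1-x\}^2$ or the logistic loss $\ell(x)=\ln(1+e^{-x})$. Put $\gamma=1/8$ for the logistic loss and $\gamma=1$ for the other two. Define

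$$u_t=\frac{w_t}{\|w_t\|},\qquad v_t=\sum_i\big(u_t\cdot(p_i-\bar p)\big)^2,\qquad W_t=\sum_{s<t}v_s\le W.$$

So $W_t$ is the scatter removed by the first $t$ iterations.

**Theorem 4.** For all three losses and $1\le t<T$,

$$a_t\le a_0\Big(1+\frac t{\gamma CW_t}\Big)^{-t}.$$

For the hinge loss and $K>2$, it follows that $T\le2+\Lambda+\sqrt{\Lambda CW}$, where $\Lambda=2\ln(K/2)$.

*Proof.* Inequality (6) and Lemma 1(b) use only concavity, so they hold for all three losses. Fix $s<T$ and put $f_i=w_s\cdot(p_i-\bar p)$. We claim that

$$a_s-\|w_s\|^2/C\le\gamma\sum_if_i^2=\gamma\|w_s\|^2v_s.\tag{8}$$

For the two smooth losses, $\ell'$ is $2\gamma$-Lipschitz. Write the optimal scores as $f_i+b$. Then

$$L(0)\le\sum_i\ell(y_ib)\le L(w_s)-\sum_i\ell'\big(y_i(f_i+b)\big)\,y_if_i+\gamma\sum_if_i^2.$$

Optimality under rescaling of $w_s$ gives $-\sum_i\ell'(y_i(f_i+b))\,y_if_i=\|w_s\|^2/C$, and (8) follows.

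For the hinge loss, choose a matching $M$ that attains the minimum in (4) at $(1+\eta)w_s$ for all small $\eta\ge0$. By (6), $w_s\cdot g_M\le\|w_s\|^2/C$. So the left side of (8) is at most $2(m-|M|)$. Extend $M$ by $m-|M|$ further disjoint pairs $(p,q)$. Each satisfies $w_s\cdot(p-q)\ge2$, since $M$ attains the minimum at $w_s$. Each therefore contributes at least $2$ to $\sum_if_i^2$, which proves (8).

By (8) and Lemma 1(b),

$$a_{s+1}\le\gamma\|w_s\|^2v_s\le\gamma Cv_s\,(a_s-a_{s+1}).$$

For $s<t$ this gives $\ln(a_s/a_{s+1})\ge\ln(1+1/(\gamma Cv_s))$. The right side is convex in $v_s$. Summing and applying Jensen's inequality proves the first claim.

For the second claim, assume $t=T-2\ge1$. Lemma 1(b,d) gives $a_t\ge4/(CD^2)$, and (3) gives $a_0\le Cm^2\Delta^2$. Hence

$$\frac{t^2}{CW+t}\le t\ln\Big(1+\frac t{CW}\Big)\le\ln\frac{a_0}{a_t}\le\Lambda,$$

and so $t\le\Lambda+\sqrt{\Lambda CW}$. ∎

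For the hinge loss, the exponent in the first claim is asymptotically sharp. Fix integers $h\ge2$ and $t\ge1$. Let $C=1$, $T=t+1$, and $a_s=2h^{t-s}(h-1)^s$ for $s\le t$. All $\rho_s/2$ are integers, so the unpadded staircase satisfies Lemma 3. It has $v_s=a_sc_s^2=h$ for $s<t$. Thus $a_t/a_0=(1-1/h)^t$, whereas the theorem gives the bound $(1+1/h)^{-t}$.

We now return to the hinge loss and a balanced input. For a unit vector $u$, let $\psi_k(u)$ be the sum of the $k$ largest values of $u\cdot(p-\mu^+)$ over $P^+$ and the $k$ largest values of $u\cdot(\mu^--q)$ over $P^-$. For $\alpha\ge1$, call the input *$\alpha$-round* if $\max_u\psi_k(u)\le\alpha\min_u\psi_k(u)$ for all $0<k<m$.

**Theorem 5.** On an $\alpha$-round balanced input, $S_{t+1}^2\le(1-\alpha^{-2})S_t^2$ for all $t<T$. If $K>2$, then $T\le2+\alpha^2\Lambda$.

*Proof.* Let $\delta=\mu^+-\mu^-$, and consider the convex cone $\Gamma=\{x:u_t\cdot x\ge\|x\|/\alpha\}$. Let $M$ attain the minimum in (4) at $w_t$, and put $k=m-|M|$. Then $g_M=|M|\delta-\zeta_M$, where

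$$\zeta_M=\sum_{p\in P^+\text{ unmatched}}(p-\mu^+)+\sum_{q\in P^-\text{ unmatched}}(\mu^--q).$$

If $k\in\{0,m\}$, then $\zeta_M=0$. Otherwise, $M$ minimizes $w_t\cdot g_M$ among matchings of its size, so $u_t\cdot\zeta_M=\psi_k(u_t)\ge\|\zeta_M\|/\alpha$. In both cases $\Pi_t\zeta_M\in\Gamma$.

By the optimality condition for (1), $w_t/C$ is a convex combination of the vectors $\Pi_tg_M$ for such matchings. So for some $\lambda\ge0$, the vector $\lambda\Pi_t\delta$ is the sum of $w_t/C$ and a vector in $\Gamma$. This sum lies in $\Gamma$ and has positive inner product with $u_t$. Hence $\lambda>0$ and $\Pi_t\delta\in\Gamma$. Since $S_t=m\|\Pi_t\delta\|$, this proves the first claim.

If $T\ge2$, then Lemma 1(d) gives $2/D<CS_{T-2}\le Cm\Delta\,e^{-(T-2)/(2\alpha^2)}$, and therefore $T-2<\alpha^2\Lambda$. ∎
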